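# Sharp conditions for relaxing the stopping tolerance in a generating set search augmented Lagrangian algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derivative-free augmented Lagrangian algorithm of Kolda, Lewis, and Torczon divides its subproblem stopping tolerance by a factor that grows linearly with the multipliers and the reciprocal penalty parameters. We determine when this factor is needed, under their assumptions of smooth data, bounded iterates, and a rank condition at all limit points. Let $q$ be the number of penalty parameters, and let $\alpha_\eta,\beta_\eta$ be the exponents in the feasibility tolerance. Without the factor, a KKT limit point is guaranteed if and only if $(q-1)(\alpha_\eta+\beta_\eta)<1$. When this inequality fails, suitable initial data, step lengths, and polling orders make the algorithm, using only warm-started coordinate search, converge to a non-KKT point of a convex quadratic program. We also characterize the nondecreasing factors that guarantee that *every* limit point is a KKT point. Unbounded growth is necessary and sufficient if $q=1$, and at least linear growth is necessary and sufficient if $q\ge2$. The examples for this second result use the additional search directions that the algorithm permits.

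# 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c(x)=0,\quad x\in\mathcal B, \tag{1}$$

where $\mathcal B\subseteq\mathbb R^n$ is defined by finitely many linear inequalities, and only the values of $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ can be computed.

Conn, Gould, Sartenaer, and Toint [3] split $c$ into $q$ groups, each with its own penalty parameter $\mu_j$. They minimize successive augmented Lagrangians over $\mathcal B$ until a projected gradient has norm at most $\omega_k$. Kolda, Lewis, and Torczon [8] solve these subproblems by generating set search (GSS), stopping once the step length is of order $\omega_k/\theta$. Their analysis requires $\theta$ to grow at least linearly in

$$L=1+\|\lambda\|+\sum_{j=1}^q 1/\mu_j ,$$

where $\lambda$ is the multiplier estimate.

This rescaling can be expensive. In experiments by R. Kumar, described in [8, Section 6], removing it seldom did harm and sometimes saved a great deal of work. The response in [8] was to postpone the rescaling until $L$ is large, while keeping its rate. We ask how much further it can be relaxed, taking $\theta=\vartheta(L)$ with $\vartheta:[1,\infty)\to[1,\infty)$ nondecreasing.

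Under assumptions AS1–AS4 of [8], recalled in Section 2, we obtain two exact answers. Here $\alpha_\eta,\beta_\eta\in(0,1)$ are the exponents that govern the feasibility tolerance.

- With no rescaling, a Karush–Kuhn–Tucker (KKT) limit point is guaranteed if and only if $(q-1)(\alpha_\eta+\beta_\eta)<1$ (Theorem 3.1).
- Every limit point is guaranteed to be a KKT point if and only if $\vartheta$ is unbounded, when $q=1$, or $\liminf_{L\to\infty}\vartheta(L)/L>0$, when $q\ge2$ (Theorem 5.1).

Thus the rate in [8] can be replaced by an arbitrarily slow one for a single group, and cannot be improved for two or more. For the customary exponents $\alpha_\eta=0.1$ and $\beta_\eta=0.9$ [12, Algorithm 17.4], the unrescaled algorithm is guaranteed a KKT limit point only when $q=1$.

The closest earlier results are sufficient conditions. The rescaling originates with Lewis and Torczon [10]. The penalty methods of Liuzzi, Lucidi, and Sciandrone [11] and of Brilli, Custódio, Liuzzi, and Silva [2] force the step length to vanish faster than the penalty parameter. The sufficiency half of Theorem 5.1 rests on the same principle. See [5] and [6, Section 4.2.3] for related methods. In Theorem 3.1 no such relation is imposed, and the task is to decide whether the updates produce it by themselves. Audet [1] and Huang and Zhang [7] prove that other hypotheses in the theory of direct search are necessary. We know of no earlier necessity result for the rescaling.

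Section 2 reviews the algorithm. Section 3 states the threshold, and Section 4 gives the examples that show it is sharp. Section 5 treats the guarantee for all limit points, and Section 6 lists what remains open. The convergence analysis below the threshold is in Appendix A.

# 2 The algorithm of Kolda, Lewis, and Torczon

## 2.1 Notation

We abbreviate

$$a=\alpha_\eta,\qquad b=\beta_\eta,\qquad \gamma=a+b .$$

The index $k$ counts outer iterations, and a subscript $j$ on $c$ or $\lambda$ selects the block of group $j$. The $k$th augmented Lagrangian is

$$\Phi_k(x)=f(x)+\sum_{j=1}^q\left[\lambda_{k,j}^Tc_j(x)+\frac{\|c_j(x)\|^2}{2\mu_{k,j}}\right].$$

Let $L_k$ be the value of $L$ at iteration $k$, and put

$$\alpha_k=\max_j\mu_{k,j},\qquad \nu_k=\min_j\mu_{k,j},\qquad \bar\lambda_{k,j}=\lambda_{k,j}+c_j(x_k)/\mu_{k,j}.$$

If $J$ is the Jacobian of $c$, then $\nabla\Phi_k(x_k)=\nabla f(x_k)+J(x_k)^T\bar\lambda_k$. Constants in $O(\cdot)$ terms never depend on iteration indices.

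## 2.2 The subproblem

At a point $x\in\mathcal B$ with step length $\Delta$, GSS takes the linear constraints within distance $\min\{\varepsilon_{\max},\beta_{\max}\Delta\}$ of $x$ and forms the cone polar to their outward normals. The search directions include generators of this cone. These have lengths in $[\beta_{\min},\beta_{\max}]$ and a cosine measure bounded away from zero [8, Conditions 3.1 and 3.2]. Arbitrary additional directions are allowed.

The trial points are $x+\Delta d$, truncated at the boundary of $\mathcal B$. A step is *successful* if it lowers $\Phi_k$ by more than $\hat\alpha\Delta^2$, where $\hat\alpha>0$ is fixed. If there is a successful step, any one is taken and $\Delta$ is kept. Otherwise the iteration is unsuccessful and $\Delta$ is halved.

The search starts with some $\Delta>\delta_k$ and returns $x_k$ at the first unsuccessful iteration with $\Delta\le\delta_k$.

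Our positive results hold for all admissible choices in this procedure. In our examples $\mathcal B=\mathbb R^n$, the generators are the signed unit coordinate vectors, $\beta_{\max}=1$, and subproblem $k$ is *warm-started* at $x_{k-1}$. We speak of *coordinate search* when no additional directions are used.

## 2.3 The full algorithm

The following is [8, Algorithm 4.1] with the update [8, (15)]. The counter $t_k$ puts the recursions for the tolerances in closed form. We omit the final convergence test, so that runs are infinite.

**Algorithm 2.1.**

**Step 0.** Fix $\tau,a,b\in(0,1)$. Choose $x_{-1}\in\mathcal B$, $\lambda_0$, and $\mu_0\in(0,1)^q$. Set $k=t_0=0$.

**Step 1.** Set
$$\omega_k=\alpha_k^{1+t_k},\qquad \eta_k=\alpha_k^{a+bt_k},\qquad \delta_k=\frac{\omega_k}{\beta_{\max}\vartheta(L_k)},$$
and compute $x_k$ by GSS.

**Step 2.** Group $j$ *passes* if $\|c_j(x_k)\|\le\eta_k$. It then keeps its penalty parameter, and $\lambda_{k+1,j}=\bar\lambda_{k,j}$. Otherwise it *fails*. It then keeps its multiplier, and its penalty parameter is multiplied by $\tau$ if $\mu_{k,j}=\alpha_k$, and by $\min\{\tau,\alpha_k\}$ if not.

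**Step 3.** Set $t_{k+1}=0$ if $\alpha_{k+1}<\alpha_k$, and $t_{k+1}=t_k+1$ otherwise. Increment $k$ and return to Step 1.

The choice in [8] is $\vartheta(L)=\max\{1,L/\theta_{\rm tol}\}$. We call a run *admissible* if it satisfies the assumptions of [3, 8]:

- **AS1.** $\mathcal B$ is nonempty.
- **AS2.** $f$ and $c$ are twice continuously differentiable on $\mathcal B$.
- **AS3.** The sequence $\{x_k\}$ is bounded.
- **AS4.** At every limit point $x_*$, the matrix $J(x_*)Z_*$ has rank $m$. The columns of $Z_*$ are an orthonormal basis for the null space of the linear constraints active at $x_*$.

## 2.4 The basic estimates

The arguments in this subsection follow [3, 4, 8]. We need them for arbitrary $\vartheta$.

**Lemma 2.2** *In any run,*

$$\sum_{l\ge k}\eta_l=O(\alpha_k^a),\qquad \sum_{l\le k}\eta_l/\alpha_l=O(\alpha_k^{a-1}). \tag{2}$$

*The products $\mu_{k,j}\|\lambda_{k,j}\|$ are bounded, and tend to zero if group $j$ fails infinitely often. In particular, $\omega_k\le\eta_k\to0$ and $L_k=O(1/\nu_k)$.*

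**Proof.** The iterations with a common value $\alpha_l=\alpha$ contribute at most $\alpha^a/(1-\alpha_0^b)$ to $\sum\eta_l$. Among any $q+1$ distinct values of $\alpha_l$, two belong to the same group, so the smallest is at most $\tau$ times the largest. Comparison with geometric series gives (2).

A pass increases $\mu_{k,j}\|\lambda_{k,j}\|$ by at most $\eta_k$, and a failure multiplies it by at most $\tau$. The other assertions follow because $\sum\eta_k<\infty$. □

**Lemma 2.3** *In an admissible run, $\|\bar\lambda_k\|=O(1+\delta_k/\nu_k)$. If $x_k\to x_*$ and $\delta_k/\nu_k\to0$ along a subsequence, then $x_*$ is a KKT point of (1).*

**Proof.** Let $T_k$ be the cone used in the last GSS iteration of subproblem $k$. The stationarity theorem of [9], in the form [8, (21)], states that for large $k$

$$\|P_{T_k}(-\nabla\Phi_k(x_k))\|=O(L_k\delta_k),$$

where $P_{T_k}$ denotes projection. Its proof uses only that this last iteration is unsuccessful with $\Delta\le\delta_k$, and not the formula for $\delta_k$.

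Suppose $x_k\to x_*$ along a subsequence, and let $N_*$ be the normal cone of $\mathcal B$ at $x_*$. Since $\delta_k\to0$, the polar of $T_k$ eventually lies in $N_*$. Hence

$$\operatorname{dist}\big(-\nabla f(x_k)-J(x_k)^T\bar\lambda_k,\;N_*\big)=O(\delta_k/\nu_k). \tag{3}$$

As $Z_*^T$ annihilates $N_*$, AS4 shows that $\|\bar\lambda_k\|/(1+\delta_k/\nu_k)$ is bounded on the subsequence. By AS3 it is bounded on the whole sequence.

If also $\delta_k/\nu_k\to0$ on the subsequence, then $\bar\lambda_k$ is bounded there, and (3) gives stationarity in the limit. A group that passes infinitely often on the subsequence has $c_j(x_*)=0$ because $\eta_k\to0$. Any other group fails infinitely often, so $c_j(x_k)=\mu_{k,j}(\bar\lambda_{k,j}-\lambda_{k,j})\to0$ on the subsequence. □

# 3 Omitting the rescaling

**Theorem 3.1** *Let $\vartheta\equiv1$, and fix $q\ge1$, $\tau,a,b\in(0,1)$, and $\hat\alpha>0$.*

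*(i) If $(q-1)(a+b)<1$, every admissible run has a KKT limit point. In particular, the limit of a convergent admissible run is a KKT point.*

*(ii) If $(q-1)(a+b)\ge1$, there is a convex quadratic program with an admissible run, using warm-started coordinate search, that converges to a feasible point that is not a KKT point.*

Part (i) follows from AS3, Lemma 2.3, and the next result, which is proved in Appendix A.

**Proposition 3.2** *If $(q-1)\gamma<1$, then $\liminf_k\omega_k/\nu_k=0$ in every admissible run, for any $\vartheta$.*

The following informal picture explains the threshold. Place group $j$ at position $\log(1/\mu_j)$. The rearmost group determines $\omega_k$, and the foremost determines the curvature of $\Phi_k$. If the subproblem solutions are to stay inaccurate, the front must keep advancing.

The rear moves in steps of bounded length, while the other $q-1$ groups move in long jumps. Apart from an exceptional case caused by outdated multipliers, the feasibility test lets a group land ahead of the front by at most a fraction $\gamma$ of the distance it jumps. So $q-1$ groups can keep leapfrogging one another only if $(q-1)\gamma\ge1$.

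# 4 Convergence to a point that is not stationary

This section proves Theorem 3.1(ii), so $\vartheta\equiv1$ and $q\ge2$.

## 4.1 The common setting

The variables are a scalar $w$ and a vector $z$, and

$$f=\tfrac12(w-1)^2 .$$

Each group is a single linear equation, treated as a general constraint, and $\partial c/\partial z$ has rank $q$. Thus AS4 holds everywhere, and every KKT point has $w=1$. Our runs keep $w=0$.

Put $s_j=\mu_{k,j}\lambda_{k,j}$ and $r=c(x)+s$. Up to an additive constant,

$$\Phi_k=f+\sum_j \frac{r_j^2}{2\mu_{k,j}} .$$

A pass replaces $s_j$ by the final value of $r_j$. A failure multiplies $s_j$ by the same factor as $\mu_{k,j}$.

*Phase $p$* consists of iterations $2p$ and $2p+1$, and has $\alpha_k=\epsilon_p=\tau^p\epsilon_0$. We write $\epsilon$ for $\epsilon_p$. All groups will pass at iteration $2p$, and those with the largest penalty parameter will fail at iteration $2p+1$. Consequently

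$$\delta_{2p}=\epsilon,\qquad \eta_{2p}=\epsilon^a,\qquad \delta_{2p+1}=\epsilon^2,\qquad \eta_{2p+1}=\epsilon^\gamma .$$

Throughout this section $\epsilon_0$ is sufficiently small, and $O$ and $o$ refer to $\epsilon_0\to0$, uniformly in $p$.

## 4.2 The case $\gamma\ge1$

For a constant $K>0$, let

$$c_1=K(z_1+4z_2+\dots+4z_q+4w),\qquad c_j=K(z_1+z_j)\quad(2\le j\le q). \tag{4}$$

Take $\mu_{0,1}=\epsilon_0^4$, and for $j\ge2$ take $\mu_{0,j}=\epsilon_0$ and $\lambda_{0,j}=0$. All variables except $z_1$ start at zero and will stay there, so that $c_1=\dots=c_q$.

All groups will fail at odd iterations. Hence $\mu_1\le\epsilon^4$ in every phase. For $j\ge2$ we have $|s_j|\le\sum\eta_k=o(1)$.

A coordinate step of length $\Delta\in[\epsilon^2,1]$ changes $r_1$ by $\pm d$, where $d=K\Delta$ for $z_1$ and $d=4K\Delta$ for the other variables. As long as $c=O(1)$, the rest of $\Phi_k$ changes by $O(\Delta/\epsilon)$. Both this and $\hat\alpha\Delta^2$ are $o(d^2/\mu_1)$. We obtain the following rule.

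> **(R)** A step is successful only if it is directed toward $r_1=0$ and $|r_1|\ge(\frac12-o(1))d$. A step so directed is successful if $|r_1|\ge(\frac12+o(1))d$.

In particular, if no step in $z_1$ is successful, then no step is.

**Proposition 4.1** *Theorem 3.1(ii) holds when $\gamma\ge1$.*

**Proof.** Take $K=3+3/\tau$. Suppose phase $p$ begins with

$$r_1=-2\epsilon/\tau+O(\epsilon^2),\qquad s_1=O(\epsilon^2). \tag{5}$$

For $p=0$ we arrange this through the initial data.

Put $\Delta=(2\epsilon-r_1)/K=(\frac23+o(1))\epsilon$, and start subproblem $2p$ with step length $2\Delta$. Here $|r_1|/(K\Delta)=1/(1+\tau)+o(1)$. By (R), no step of length $2\Delta$ is successful. One successful step of length $\Delta$ in $z_1$ then gives $r_1=2\epsilon$. Now $r_1/(K\Delta)=\tau/(1+\tau)+o(1)$, so the search stops. Since $c=O(\epsilon)$ and $a<1$, all groups pass, and $s_1$ becomes $2\epsilon$.

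Start subproblem $2p+1$ with step length $2\epsilon^2$, and take only steps in $z_1$. By (R), it ends with $|r_1|\le K\epsilon^2$. Thus $|c_j+2\epsilon|\le K\epsilon^2$ for all $j$, and all groups fail because $\epsilon^\gamma\le\epsilon$. Then $s_1$ becomes $2\epsilon^2$, which gives (5) for phase $p+1$ with fixed constants.

The iterates converge to the origin. □

For $\tau=1/4$, no special choice of step lengths or polling order is needed.

**Proposition 4.2** *Let $\gamma\ge1$, $\tau=1/4$, and $K=3$. Let $1/\epsilon_0$ be a sufficiently large odd power of $2$. Start from $z_1=(4\epsilon_0+16\epsilon_0^2)/3$ and $\lambda_{0,1}=-16/\epsilon_0^2$, with the other data as above. If each subproblem is solved by warm-started coordinate search beginning with $\Delta=1$, then the iterates converge to the origin for every polling order.*

**Proof.** We have $|r_1|\le4\Delta$ at the start of each subproblem. By (R), successful steps in $z_1$ and halvings of $\Delta$ preserve this inequality, and it rules out successful steps in other variables.

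Subproblem $k$ therefore changes $r_1$ by a multiple of $3\delta_k$ and ends with $|r_1|<2\delta_k$. If it begins with $r_1\equiv\pm\delta_k\pmod{3\delta_k}$, it ends with $r_1=\pm\delta_k$, with the same sign.

Put $\xi_p=(-1)^p\epsilon_p$. Suppose phase $p$ begins with $r_1=4\xi_p$ and $s_1=-16\epsilon_p\xi_p$, as phase $0$ does. Subproblem $2p$ ends with $r_1=\xi_p$ and $c_j=(1+16\epsilon_p)\xi_p$. All groups pass, and $s_1$ becomes $\xi_p$.

Subproblem $2p+1$ begins with $r_1=(2/\epsilon_p+16)\,\epsilon_p\xi_p$. Since $2/\epsilon_p$ is a power of $4$, the integer in parentheses is $-1$ modulo $3$. The subproblem ends with $r_1=-\epsilon_p\xi_p$ and $c_j=-(1+\epsilon_p)\xi_p$, so all groups fail. The new values are

$$s_1=\epsilon_p\xi_p=-16\epsilon_{p+1}\xi_{p+1},\qquad r_1=-\xi_p=4\xi_{p+1},$$

which completes the induction. □

## 4.3 The case $\gamma<1$

**Proposition 4.3** *Theorem 3.1(ii) holds when $\gamma<1$.*

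**Proof.** Put $N=q-1$. Then $\gamma\ge1/N$ and $N\ge2$. Let $\kappa=\tau^{-(N-1)/(2N)}$ and $K=128\kappa$. Introduce a variable $z_\sigma$ for each $\sigma\in\{-1,1\}^q$, and let

$$c=K\Big(3w\,\mathbf 1+\sum_\sigma z_\sigma\,\sigma\Big),$$

where $\mathbf 1$ is the vector of ones. A step of length $\Delta$ in a suitable $z_\sigma$ changes each $r_i$ by $\pm K\Delta$, with any signs we wish. Given $\rho\in\mathbb R^q$, a *step toward $\rho$* increases $r_i$ if $r_i\le\rho_i$ and decreases it otherwise.

*The penalty parameters.* Define $\pi_0=\epsilon_0^4$ and $\pi_{p+1}=\kappa\epsilon_p^{1/N}\pi_p$. The choice of $\kappa$ gives

$$\pi_{p+N}=\epsilon_p\pi_p,\qquad \pi_{p+N-1}=\kappa\epsilon_p^{1-1/N}\pi_p,\qquad \pi_p\le\epsilon_p^4. \tag{6}$$

Let $j_p\in\{1,\dots,N\}$ be congruent to $p$ modulo $N$. In phase $p$, group $q$ has parameter $\epsilon_p$, and group $j_{p+i}$ has parameter $\pi_{p+i}$ for $0\le i<N$. The smallest parameter, $\nu=\pi_{p+N-1}$, belongs to group $j_{p-1}$. By (6), this arrangement persists if exactly the groups $j_p$ and $q$ fail at iteration $2p+1$.

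Put $v_p=4\epsilon_p^\gamma$ and $\rho_p=v_p(e_{j_p}+\frac12e_q)$, where the $e_i$ are the unit vectors of $\mathbb R^q$. Note that $\epsilon=o(v_p)$. Suppose phase $p$ begins with

$$c=-\rho_{p-1}+O(\epsilon),\qquad s=\tfrac{\tau}{2}v_{p-1}e_q+O(\epsilon). \tag{7}$$

For $p=0$ we arrange this through the initial data.

*Iteration $2p$.* The distance from $r_i$ to the corresponding component of $\rho_p$ is, up to $O(\epsilon)$,

- $v_{p-1}$ for $i=j_{p-1}$;
- $v_p=\tau^\gamma v_{p-1}$ for $i=j_p$;
- $\frac12(\tau^\gamma+1-\tau)v_{p-1}$ for $i=q$;
- zero for all other $i$.

The first distance is the largest. Choose the initial step length $\Delta\in(\epsilon,2\epsilon]$ so that $|r_{j_{p-1}}|/(K\Delta)$ is an integer, and take that many steps toward $\rho_p$. They lead to

$$r_{j_{p-1}}=0,\qquad \|r-\rho_p\|_\infty\le2K\epsilon. \tag{8}$$

We check that these steps are successful and that the search then stops. At any point of this path, a coordinate step of length $\Delta$ or $\Delta/2$ changes each $r_i$ by $\pm d$, where $64\kappa\epsilon\le d=O(\epsilon)$. By (6) and $\gamma\ge1/N$, the term of $\Phi_k$ belonging to group $j_p$ changes by at most

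$$\frac{2dv_p}{\pi_p}=\frac{8\kappa d\,\epsilon^{1+\gamma-1/N}}{\nu}\le\frac{d^2}{8\nu}.$$

The objective and the term of group $q$ change by $O(d/\epsilon)=o(d^2/\nu)$. Each group $i\notin\{j_{p-1},j_p,q\}$ has $r_i=O(\epsilon)$ and $\nu=o(\mu_i)$, so its term also changes by $o(d^2/\nu)$.

The term of group $j_{p-1}$ falls by at least $d^2/(2\nu)$ in each chosen step, so those steps are successful. Once (8) holds, every step raises that term by $d^2/(2\nu)$. The iterations with lengths $\Delta$ and $\Delta/2$ are then unsuccessful, and the search stops.

Since $c=O(\epsilon^\gamma)=o(\epsilon^a)$, all groups pass. Afterward $\|s-\rho_p\|_\infty\le2K\epsilon$.

*Iteration $2p+1$.* This subproblem begins with $r_{j_p}=2v_p+O(\epsilon)$ and $|r_q|\le v_p+O(\epsilon)$. The other components of $r$ are $O(\epsilon)$.

Start with step length $2\epsilon^2$, and take steps toward $0$ while they are successful. Such a step is the best of all steps in the variables $z_\sigma$. When it is unsuccessful we have, with $d=K\Delta$,

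$$\sum_i\frac{|r_i|}{\mu_i}\le\frac d2\sum_i\frac1{\mu_i}+\frac{\hat\alpha\Delta^2}{d}\le d\sum_i\frac1{\mu_i}. \tag{9}$$

A step in $w$ then changes $\Phi_k$ by at least $(\frac92-3)d^2\sum_i\mu_i^{-1}-\Delta>0$. So the GSS iteration is indeed unsuccessful.

For fixed $\Delta$, steps toward $0$ make $r$ periodic with period two after at most $\|r\|_\infty/d+1$ steps. Successful steps cannot cycle, so the path has total length $O(v_p)$.

At termination, (6) and (9) give $|r_i|=O(\epsilon^{1+1/N})$ for $i\le N$. In particular, $r_{j_p}$ has traveled at least $2v_p-O(\epsilon)$. All components travel equally far, so $r_q$ has reached or crossed zero, after which it stays within $2K\epsilon^2$ of zero. Thus $\|r\|_\infty\le\epsilon$ and

$$\|c+\rho_p\|_\infty\le(2K+1)\epsilon .$$

Since $\eta_{2p+1}=v_p/4$, exactly the groups $j_p$ and $q$ fail. Updating $s$ gives (7) for phase $p+1$, with errors at most $(2K+1)\epsilon_{p+1}/\tau$. The constants therefore do not accumulate.

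The path length in phase $p$ is $O(v_p)$, which is summable. Hence the iterates converge, and the limit has $c=0$ and $w=0$. □

In all these runs $\delta_k\to0$ and $c(x_k)\to0$. The final convergence test of [8] would thus report success for any positive tolerances, at distance at least $1$ from every KKT point.

# 5 The rescaling needed for all limit points

**Theorem 5.1** *Fix $q\ge1$, $\tau,a,b\in(0,1)$, $\hat\alpha>0$, and a nondecreasing $\vartheta:[1,\infty)\to[1,\infty)$. The following are equivalent.*

*(i) In every admissible run, with additional search directions allowed, all limit points are KKT points.*

*(ii) Either $q=1$ and $\vartheta$ is unbounded, or $q\ge2$ and $\liminf_{L\to\infty}\vartheta(L)/L>0$.*

For $q\ge2$, sufficiency is the result of [8]. Our construction for necessity borrows an idea from an example of Conn, Gould, and Toint [4]: alternating between KKT points with different multipliers drives a penalty parameter to zero.

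**Proof that (ii) implies (i).** By Lemma 2.3 it suffices to show that $\delta_k/\nu_k\to0$. If $\vartheta$ grows at least linearly, then $\delta_k/\nu_k\le L_k\delta_k=O(\omega_k)$.

Now let $q=1$. If $\nu_k$ is eventually constant, the claim follows from $\delta_k\to0$. Otherwise $L_k\to\infty$, and $\omega_k\le\nu_k$ gives $\delta_k/\nu_k=O(1/\vartheta(L_k))\to0$. □

**Proof that (i) implies (ii).** We construct a run that violates (i) whenever (ii) fails.

Subproblem $k$ can return any point $x$ with the following two properties:

1. Either $x=x_{k-1}$ or $\Phi_k(x)<\Phi_k(x_{k-1})-4\hat\alpha\delta_k^2$.
2. No coordinate step of length at least $\delta_k$ from $x$ lowers $\Phi_k$.

To see this, start at $x_{k-1}$ with $\Delta=2\delta_k$. If $x\ne x_{k-1}$, use the additional direction $(x-x_{k-1})/\Delta$ in the first step.

*The problem.* Take variables $w,z_1,\dots,z_q,u_1,\dots,u_q$, a constant $K\ge1$, and

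$$c_1=K(z_1+w),\qquad c_j=z_j\ \ (j\ge2),\qquad f=w\cos^2u_1+\sum_jc_j\sin u_j .$$

AS4 holds everywhere. No point with $u_1=0$ is a KKT point, since increasing $w$ and decreasing $z_1$ at unit rate preserves $c$ and changes $f$ at unit rate. We have

$$\Phi_k=w\cos^2u_1+\sum_j\phi_j,\qquad \phi_j=(\lambda_j+\sin u_j)c_j+\frac{c_j^2}{2\mu_j}.$$

All multipliers will be $\pm1$. At each $x_k$ we keep $|u_j|\le\pi/2$ and put every group in one of three states:

- *Minimal:* $\sin u_j=\lambda_j$ and $c_j=-2\lambda_j\mu_j$, with $w=0$ if $j=1$. Then $\phi_j$ has its global minimum value $-2\mu_j$.
- *Idle* (for $j\ge2$): $\sin u_j=-\lambda_j$ and $c_j=0$.
- *Trapped* (for $j=1$): $u_1=0$, $c_1=0$, and $-2\le w\le0$.

These points form a bounded set, so AS3 holds.

The only coordinate steps that can lower $\Phi_k$ at such a point are steps in $w$ or $z_1$ when group 1 is trapped. They change $\Phi_k$ by at least $K^2\Delta^2/(2\mu_1)-2K\Delta$. Property 2 therefore holds provided that, whenever group 1 is trapped,

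$$\delta_k\ge4\mu_{k,1}/K. \tag{10}$$

An idle or trapped group passes and keeps its multiplier. If a minimal group passes, its multiplier changes sign and $\phi_j(x_k)$ becomes $2\mu_j$. If it fails, $\phi_j(x_k)$ exceeds its new minimum by $2\mu_{k+1,j}(\mu_{k,j}/\mu_{k+1,j}-1)^2$. In both cases the excess over the new minimum is at least $2\chi\mu_{k+1,j}$, where

$$\chi=\min\{1,(1/\tau-1)^2\}.$$

We take $\alpha_0\le\tau$ so small that $64\hat\alpha\alpha_0<\chi$ and $2\alpha_0\le\alpha_0^a$, and we set $x_{-1}=x_0$.

*The case $q=1$.* Suppose $\vartheta\le B$, and take $K=4B$. At each iteration that follows a failure, make the group trapped with $w=-(2-\chi)\mu_{k,1}$. At all other iterations make it minimal.

Each subproblem with $k\ge1$ lowers $\Phi_k$ by at least $\chi\mu_{k,1}>4\hat\alpha\delta_k^2$. After a failure $t_k=0$, so $\delta_k\ge\mu_{k,1}/B$, which is (10). There are infinitely many failures, since otherwise $|c_1(x_k)|$ would eventually be a positive constant while $\eta_k\to0$. Thus some limit point has $u_1=0$.

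*The case $q\ge2$.* Suppose $\liminf\vartheta(L)/L=0$, and take $K=1$. Groups $2,\dots,q$ will always share a state and have parameter $\alpha_k$. Since $\|\lambda_k\|=\sqrt q$, the sequence $L_k$ is nondecreasing and $L_k\le3q/\mu_{k,1}$.

Choose $\mu_{0,1}$ with $4\mu_{0,1}\vartheta(3q/\mu_{0,1})\le\alpha_0$. Then (10) holds at $k=0$. Begin with group 1 trapped at $w=0$ and the other groups idle, and repeat the following three stages.

*Stage 1.* Stay at the same point while (10) holds. Of the quantities defining $\delta_k$, only $t_k$ changes, so this stage ends.

*Stage 2.* Keep group 1 minimal and the others idle. Here $\alpha_k=\alpha$ is constant. Each iteration multiplies $\omega_k$ by $\alpha$, and multiplies $\mu_{k,1}$ by $1$ or $\alpha$. Hence $\delta_k<4\mu_{k,1}$ throughout, and the decrease of at least $2\chi\mu_{k,1}$ gives property 1.

If this stage went on forever, group 1 would fail infinitely often, and $3q/(\alpha\mu_{k,1})$ would run through a geometric progression. Because $\vartheta$ is monotone, $\vartheta(L)/L$ has lower limit zero along every increasing geometric progression. We therefore reach an iteration $k$ with

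$$\eta_k<2\alpha,\qquad 4\mu_{k,1}\,\vartheta\!\left(\frac{3q}{\alpha\mu_{k,1}}\right)\le(\tau\alpha)^2. \tag{11}$$

*Stage 3.* Make all groups minimal at iterations $k$ and $k+1$. At iteration $k$, groups $2,\dots,q$ fail, so $\alpha_{k+1}=\tau\alpha$ and $t_{k+1}=0$. At iteration $k+1$ all groups pass. At iteration $k+2$, make group 1 trapped at $w=0$ and the others idle. This lowers $\Phi_{k+2}$ from $2\sum_j\mu_{k+2,j}$ to $0$.

Each of these three iterations $l$ achieves a decrease of at least $2\chi\alpha_l>4\hat\alpha\delta_l^2$. Moreover $\omega_{k+2}=(\tau\alpha)^2$ and $\alpha\mu_{k,1}\le\mu_{k+2,1}\le\mu_{k,1}$. So (11) gives (10) at iteration $k+2$, and Stage 1 can begin again.

Infinitely many iterates have $u_1=0$, and hence so does some limit point. □

# 6 Conclusion

For two or more groups, and among nondecreasing functions of $L$, the growth condition of [8] is exactly what is needed to make all limit points of admissible runs KKT points. If one KKT limit point is enough, the rescaling can be dropped precisely when $(q-1)(\alpha_\eta+\beta_\eta)<1$. The relevant subsequence can then be recognized without derivatives, since $\omega_k/\nu_k$ is known to the algorithm.

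Our examples use specially chosen initial data and do not show that failure is typical. Two questions remain open. The first is whether the necessity in Theorem 5.1 persists for warm-started coordinate search alone. The second is the least growth of $\vartheta$ that guarantees one KKT limit point when $(q-1)(\alpha_\eta+\beta_\eta)\ge1$.

# A Convergence analysis below the threshold

We prove Proposition 3.2 by contradiction. Throughout, $(q-1)\gamma<1$, the run is admissible, and $\omega_k/\nu_k$ is bounded away from zero.

## A.1 Positions and failures

Define the *position* of group $j$, the rear, and the front by

$$y_{k,j}=\log(1/\mu_{k,j}),\qquad A_k=\min_jy_{k,j},\qquad Y_k=\max_jy_{k,j},$$

and put $h=\log(1/\tau)$. A failing group *creeps* forward by $h$ if $y_{k,j}=A_k$. Otherwise it *jumps* forward by $\max\{h,A_k\}$.

Three consequences will be used repeatedly. First, $A_{k+1}\le A_k+h$. Second, a jump at iteration $k$ lands beyond both $2A_k$ and $A_k+h$, so the same group cannot creep at iteration $k+1$. Third, if group $j$ does not jump at iterations $l,\dots,k-1$, then

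$$y_{k,j}\le\max\{y_{l,j},\,A_k+h\}. \tag{12}$$

Our hypothesis and Lemma 2.3 give

$$W_k:=Y_k-(1+t_k)A_k\ge-O(1),\qquad \log\|\bar\lambda_k\|\le W_k+O(1). \tag{13}$$

Also $Y_k\to\infty$, because $\omega_k\to0$.

Suppose group $j$ fails at a large iteration $k$. Then $\bar\lambda_{k,j}$ or $\lambda_{k,j}$ has norm greater than $\eta_k/(2\mu_{k,j})$. We assign to the failure a *source* $i\le k$, as follows.

Put $i=k$ if $\bar\lambda_{k,j}$ has such a norm. Also put $i=k$ if group $j$ passes only finitely often, in which case its multipliers are bounded. Otherwise let $i$ be its last pass before $k$, so that $\lambda_{k,j}=\bar\lambda_{i,j}$. In every case $i\to\infty$ with $k$, and

$$y_{k,j}-(a+bt_k)A_k\le W_i+O(1). \tag{14}$$

If $i<k$, we also have

$$y_{k,j}-(a+bt_k)A_k\le\log\|\lambda_{k,j}\|+O(1). \tag{15}$$

It follows that **$Y_k-A_k$ is unbounded**. Otherwise $A_k\to\infty$, $W_k\le O(1)$, and (13) forces $t_k=0$ for large $k$. Then (14) gives $(1-a)A_k\le O(1)$ at each of the infinitely many failures, which is impossible.

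This settles $q=1$. From now on $q\ge2$, so $\gamma<1$. Fix $\gamma'$ with $\gamma<\gamma'<(1+\gamma)/q$, and put $\zeta=\gamma'-\gamma$. Then

$$(q-1)\gamma'<1-\zeta. \tag{16}$$

## A.2 Overtaking the front

Group $j$ *overtakes* at iteration $k$ if $y_{k+1,j}>Y_k$. The overtaking is *regular* if, for some $l\le k$, the group jumps at each of $l,\dots,k$ and

$$y_{k+1,j}\le Y_l+\gamma'(y_{k+1,j}-y_{l,j}). \tag{17}$$

Iteration $k$ is *narrow* if $Y_k\le(2-\gamma)A_k$.

**Lemma A.1** *Infinitely many overtakings are not regular.*

**Proof.** Let $D_k$ be the total length of all jumps before iteration $k$. A rearmost group does not jump. So in each iteration the sum of the $q-1$ largest positions increases by at least the total length jumped, and $D_k\le(q-1)Y_k$. By (16), $V_k=Y_k-\gamma'D_k$ tends to infinity.

If all overtakings at iteration $k$ are regular, however, then (17) gives $V_{k+1}\le\max_{l\le k}V_l$. This cannot hold for all large $k$. □

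**Lemma A.2** *We have $A_k\to\infty$. For large $k$ that are not narrow, every overtaking at $k$ is regular. Consequently, infinitely many iterations are narrow.*

**Proof.** Suppose first that $A_k$ is bounded. Then it eventually equals a constant $A$, and creeping eventually ceases. Let group $j$ overtake at a large $k$, with source $i$. Since $t_k=t_i+k-i$ and $t_i\to\infty$, (14) gives

$$y_{k+1,j}\le Y_i+b(k-i)A-(1-b)t_iA+O(1)\le Y_i+b(k-i)A .$$

Thus $i<k$. The group jumps by at least $A$ at each of $i+1,\dots,k$, so (17) holds with $l=i+1$. This contradicts Lemma A.1.

Hence $A_k\to\infty$, and a jump at a large $k$ has length $A_k$. Let group $j$ overtake at a large $k$ that is not narrow, with source $i$. Since $Y_k>A_k+h$, it jumps at $k$. There are two cases.

*Case 1: the group does not creep strictly between $i$ and $k$.* Put $l=\min\{i+1,k\}$ and

$$S=y_{k+1,j}-y_{l,j}=A_l+\dots+A_k .$$

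Step 3 of the algorithm gives $t_kA_k\le t_iA_i+S$. Also $A_k-A_i\le(k-i)h=o(S)$. By (14),

$$y_{k+1,j}\le Y_i+(A_k-A_i)+aA_k+bS+O(1)\le Y_l+(\gamma+o(1))S,$$

so the overtaking is regular.

*Case 2: the group creeps strictly between $i$ and $k$.* Let $l-1$ be the last such iteration. Then $y_{l,j}\le A_k+h$ and $\lambda_{k,j}=\lambda_{l,j}$. Lemma 2.2 gives $\log\|\lambda_{l,j}\|\le y_{l,j}+O(1)$, so by (15),

$$y_{k,j}-y_{l,j}\le(a+bt_k)A_k+O(1). \tag{18}$$

If $t_k\ge1$, then (13) and (18) yield

$$y_{k+1,j}\le(2+a+bt_k)A_k+O(1)\le(1+t_k+\gamma)A_k+O(1)\le Y_k+\gamma A_k+O(1).$$

If $t_k=0$, then $l=k$, since otherwise the left side of (18) would be at least $A_{k-1}\ge A_k-h$. As $k$ is not narrow,

$$y_{k+1,j}\le2A_k+h\le Y_k+\gamma A_k+h.$$

Either way, (17) holds for the single jump at $k$.

The last assertion of the lemma now follows from Lemma A.1. □

## A.3 Narrow iterations

**Lemma A.3** *Let $k$ be large, with $Y_k\le(2-\gamma)A_k+6h$. Then $t_k=0$. If a group fails at $k$ with source $i$, then*

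$$A_i\le(1-b)A_k+O(1),$$

*the difference $k-i$ tends to infinity with $k$, and the group creeps at each of $i+1,\dots,k-1$.*

**Proof.** By (13), $t_k=0$. By (14), $(1-a)A_k\le Y_k-A_i+O(1)$, which gives the bound on $A_i$. Hence $k-i\ge(A_k-A_i)/h\to\infty$.

The group fails at each of $i+1,\dots,k-1$. If it jumped at one of these iterations, it would jump at all later ones, including $k-1$. Its position at $k$ would then exceed $2A_k-2h>Y_k$. □

If all large iterations were narrow, jumps would eventually cease, and (12) would bound $Y_k-A_k$. So there are arbitrarily large narrow iterations $k_0$ such that $k_0+1$ is not narrow. Fix one, let $k_1$ be the next narrow iteration, and write $A=A_{k_0}$.

Since $Y_{k_0+1}>\max\{Y_{k_0},A+h\}$, some group jumps at $k_0$. By Lemma A.3, all groups that fail at $k_0$ crept at $k_0-1$. They therefore share one position, which is at most $A+h$. It follows that they all jump, that no group creeps at $k_0$, and that $Y_{k_0+1}\le2A+h$.

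**Lemma A.4** *If $k_0$ is large, then $A_{k_1}\le2A$.*

**Proof.** Let $E_k$ be the total length of the jumps at iterations $k_0,\dots,k-1$. We claim that

$$Y_k\le(2-\gamma)A+\gamma'E_k\qquad(k_0\le k\le k_1). \tag{19}$$

This holds at $k_0$ and at $k_0+1$. For $k_0<k<k_1$, every overtaking is regular. The index $l$ in (17) satisfies $l\ge k_0$, because no group jumps at both $k_0-1$ and $k_0$. Induction using (17) gives (19), and also

$$Y_{k+1}\le(2-\gamma)A+\gamma'(E_k+A_k)\qquad(k_0<k<k_1). \tag{20}$$

Next we show by induction on $k\in(k_0,k_1]$ that $A_k\le2A$ and that no group jumps twice during $k_0,\dots,k-1$. This is clear for $k=k_0+1$. Assume it for some $k<k_1$.

A group that has jumped since iteration $k_0$ began lies beyond $2A$, so a rearmost group has not jumped. There have thus been at most $q-1$ jumps, one of them of length $A$, and

$$E_k\le A+(q-2)A_k .$$

By (16) and (20),

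$$Y_{k+1}\le(2+\zeta)A+(1-\zeta)A_k\le2A+A_k .$$

A second jump by any group would land beyond $2A+A_k$, so none occurs at $k$.

Since $k$ is not narrow, (16) and (19) give

$$(2-\gamma)A_k<(2+\zeta)A+(1-\zeta-\gamma')A_k .$$

This says that $A_k<\frac{2+\zeta}{1+2\zeta}A$. The fraction is a constant less than $2$, so $A_{k+1}\le A_k+h\le2A$ when $A$ is large. □

**Proof of Proposition 3.2.** Some group fails at $k_1$. Otherwise $k_1+1$ would be narrow with $t_{k_1+1}\ge1$, contrary to Lemma A.3. By the same lemma, this group creeps at $k_1-3$, $k_1-2$, and $k_1-1$. No group creeps at $k_0$, so

$$k_0<k_1-3,\qquad A_{k_1-1}=A_{k_1-3}+2h .$$

Let $G$ be the set of groups that do not jump during $k_0,\dots,k_1-1$. By Lemma A.4, the creeping group belongs to $G$. Choose $g\in G$ to minimize $U=y_{k_0,g}$. Then $A\le U\le A_{k_1-3}$. We derive two incompatible bounds on $U$.

*A lower bound on $U$.* By (12), $y_{k_1-3,g}\le A_{k_1-3}+h<A_{k_1-1}$. So $g$ fails at some $k\in\{k_1-3,k_1-2\}$. Lemma A.3 applies at $k$, because $Y_k\le Y_{k_1}\le(2-\gamma)(A_k+3h)$. The source $i<k$ of this failure satisfies $i\ge k_0$, since $g$ passes at $k_0$.

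By Step 2 of the algorithm and (12),

$$\|\lambda_{k,g}\|\le\|\bar\lambda_{k_0,g}\|+\sum_{l=k_0+1}^{i}\eta_l\Big(\exp(U)+\frac1{\tau\alpha_l}\Big).$$

By (13), $\log\|\bar\lambda_{k_0,g}\|\le(1-\gamma)A+O(1)\le U-aA+O(1)$. Combining these estimates with (2) and (15), we obtain

$$(1-a)A_k\le\max\{U-aA,\;(1-a)A_i\}+O(1).$$

For large $k_0$, Lemma A.3 shows that the second term in the maximum is too small for this inequality to hold. Therefore, by Lemma A.4,

$$U\ge(1-a)A_k+aA-O(1)\ge(1-a/2)A_{k_1}-O(1). \tag{21}$$

*An upper bound on $U$.* We claim that

$$2U-2h\le Y_{k_1}. \tag{22}$$

If $U=A$, this follows from the jump at $k_0$. Otherwise let $l$ be the last iteration with $A_l<U$. Then $k_0\le l<k_1$ and $A_l\ge U-h$.

A group that is rearmost at $l$ had position less than $U$ at $k_0$, so it is not in $G$. It has not jumped during $k_0,\dots,l-1$, since $A_l\le2A$. It therefore jumps during $l,\dots,k_1-1$ and lands beyond $2A_l$. This proves (22).

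Since $k_1$ is narrow, (21) and (22) give

$$(2-a)A_{k_1}-O(1)\le Y_{k_1}\le(2-a-b)A_{k_1}.$$

As $b>0$ and $k_0$ can be taken arbitrarily large, this is a contradiction. □
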